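# PARAMETRIC PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS: HOW MANY CONTINUOUS FUNCTIONS CARRY A LOCAL MINIMIZER?

Claude

*Autonomous unpublished manuscript*

We consider a local minimizer of a parametric program with complementarity constraints which satisfies linear independence and a strong second order condition on every piece, but not upper level strict complementarity. We ask how many continuous functions of the parameter are needed if, at each nearby parameter value, one of them has to be a local minimizer. Suppose there are $s$ parameters and $m\ge1$ complementarity pairs in which both functions and both multipliers vanish. For analytic data the worst case is exactly $\min\{s,2^m\}$, and it is attained with a convex quadratic objective. For $C^\infty$ data the worst case is $2$ if $s=1$, but $2^m$ as soon as $s\ge2$. For vertical complementarity constraints we settle the analytic case, and the smooth case when $s=1$ or $s$ is at least the row length.

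**1. Introduction.** Under linear independence and the strong second order sufficient condition, a local minimizer of a nonlinear program is a continuous function of the parameters (cf. Robinson 1980 and Kojima 1980). This fact is used whenever a solution is tabulated, interpolated, or implemented as a feedback law. We examine what is left of it for programs of the form

$$
\begin{array}{lll}
\mathrm{MPCC}(t) & \min_z & f(z,t)\\
&\text{s.t.} & \min\{F_{k1}(z,t),\dots,F_{kl}(z,t)\}=0,\quad k\in K,\\
&& g(z,t)\le 0,\quad h(z,t)=0,
\end{array}
$$

where $z\in\mathbb R^n$, $t\in\mathbb R^s$, $s\ge 1$, the set $K$ is finite, and the data are at least of class $C^2$. Standard complementarity constraints correspond to $l=2$.

Scheel and Scholtes (2000) prove two stability theorems for such programs. Their Theorem 11 assumes upper level strict complementarity (ULSC), i.e., that all active entries in a row with several active entries have nonzero multipliers. At a regular local minimizer it yields one continuous function whose values are local minimizers. Their Theorem 12 drops ULSC and covers the weakly stationary points by exponentially many continuous functions. One of these functions is enough if a single weakly stationary point is wanted. It is natural to ask how far their number can be reduced if a single *local minimizer* is wanted.

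A two-parameter version of their Example 10 shows that one function will not do. Consider

$$
\min\ (z_1-t_1)^2+(z_2-t_2)^2\qquad\text{s.t.}\quad\min\{z_1,z_2\}=0 .
$$

The only local minimizer is $(t_1,0)$ if $t_2\le0<t_1$, and $(0,t_2)$ if $t_1\le0<t_2$. Both points are local minimizers if $t>0$. Every selection therefore jumps somewhere in the closed positive quadrant, at parameters arbitrarily close to the origin.

We say that functions $\zeta^1,\dots,\zeta^r$ *carry* a multifunction $M$ on a set $T$ if for every $t\in T$ at least one of the points $\zeta^j(t)$ belongs to $M(t)$. Nothing is required of the other points. A function which is idle may thus move from one local minimizer to another and be used again. Let $M(t)$ be the set of local minimizers of MPCC($t$) near a local minimizer $\bar z$ of MPCC($\bar t$). The *selection number* $\nu$ is the least number of continuous functions which carry $M$ on some neighbourhood of $\bar t$.

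Suppose the regularity assumption (A) below holds, $l=2$, and there are $m\ge1$ pairs in which both functions and both multipliers vanish. We show that the largest possible value of $\nu$ is as follows.

| Data | $s=1$ | $s\ge2$ |
|---|---|---|
| real analytic | $1$ | $\min\{s,2^m\}$ |
| $C^2$ or $C^\infty$ | $2$ | $2^m$ |

The lower right entry is our main result. With two smooth parameters, reusing functions may save nothing at all. The example is a perturbation of the objective $\|z\|^2$ whose derivatives all vanish at $\bar t$, and the bound persists if C-stationary points are accepted in place of local minimizers. For analytic data, in contrast, the exponential count can always be replaced by the number of parameters.

Subsequent work on parametric MPCCs has treated value functions (Hu and Ralph 2002), continuity and distance estimates at the reference parameter (Izmailov 2004, Guo et al. 2012), and strong stability of C-stationary points (Jongen et al. 2012). Closest to our subject is the paper of Nurkanović et al. (2026), who study piecewise differentiable selections, their uniqueness under a partial form of ULSC, and jumps caused by changes of the active set. We are not aware of earlier results on the number of functions needed when one does not suffice. The number $\nu$ is an analogue, for closed covers, of the genus of Schwarz (1966), which Smale (1987) used to bound the branching of algorithms. The covering lemma behind our lower bounds has also been used to bound list sizes in learning theory (cf. Dixon et al. 2023).

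Section 2 gives the upper bounds. Sections 3 and 4 contain the lower bounds for quadratic and for smooth data, respectively.

We close this section with notation and the standing assumption. The Lagrangian is
$$L=f-\sum_{k,i}\Gamma_{ki}F_{ki}+\lambda^\top g+\mu^\top h .$$
A feasible point is *weakly stationary* if $\nabla_zL=0$ for multipliers with $\lambda\ge0$, $\lambda^\top g=0$, and $\Gamma_{ki}F_{ki}=0$. It is *C-stationary* if, in addition, $\Gamma_{ki}\Gamma_{kj}\ge0$ for all $k,i,j$. It is *strongly stationary* if $\Gamma_{ki}\ge0$ in every row with at least two active entries. LICQ means that the $z$-gradients of the active $F_{ki}$, the active $g_r$, and the components of $h$ are linearly independent. Under LICQ every local minimizer is strongly stationary (Scheel and Scholtes 2000, Theorem 2).

Let $\bar z$ be a strongly stationary point of MPCC($\bar t$) at which LICQ holds, and let $\bar\Gamma,\bar\lambda,\bar\mu$ be its multipliers. Put $A_k=\{i\mid F_{ki}(\bar z,\bar t)=0\}$. We call row $k$ *undecided* if $|A_k|\ge2$ and $\bar\Gamma_{ki}=0$ for all $i$. We label the undecided rows $1,\dots,m$ and set

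$$
l_k=|A_k|,\qquad \mathcal B=A_1\times\dots\times A_m,\qquad N=|\mathcal B|=l_1\cdots l_m .
$$

For $\beta\in\mathcal B$, let $I(\beta)$ consist of the pairs $(k,\beta_k)$, $k=1,\dots,m$, and of all pairs $(k,i)$ with $A_k=\{i\}$. The program $\mathrm{NLP}_\beta(t)$ arises from MPCC($t$) when the complementarity constraints are replaced by $F_{ki}=0$ for $(k,i)\in I(\beta)$ and $F_{ki}\ge0$ otherwise. Its feasible set is denoted by $\mathcal F_\beta(t)$.

**(A)** The point $\bar z$ is strongly stationary and satisfies LICQ. For every $\beta\in\mathcal B$, the matrix $\nabla^2_{zz}L$ is positive definite on the subspace of all $d$ with
$$
\nabla_zF_{ki}\,d=0\ \ \big((k,i)\in I(\beta)\text{ or }\bar\Gamma_{ki}\ne0\big),\qquad \nabla_zg_r\,d=0\ \ (\bar\lambda_r>0),\qquad \nabla_zh\,d=0 .
$$

Assumption (A) says precisely that $\bar z$ is a local minimizer at which the hypothesis of Theorem 12 of Scheel and Scholtes holds. Indeed, under LICQ their determinants have, up to a common factor, the signs of the determinants of the corresponding reduced Hessians. At a local minimizer the reduced Hessian for the full active set is positive semidefinite. Equal nonzero signs then force positive definiteness as constraints are released one at a time.

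In the examples we allow rows of different lengths. They can be filled up with entries that are identically one.

**2. Upper bounds.** Assumption (A) is in force throughout this section.

**2.1. Branches.** The first lemma collects what the usual decomposition into smooth programs provides.

LEMMA 1. *There exist an open ball $Z$ about $\bar z$, a closed ball $T$ about $\bar t$, and continuous functions $z^\beta:T\to Z$, $\beta\in\mathcal B$, with $z^\beta(\bar t)=\bar z$, such that the set $M(t)$ of local minimizers of MPCC($t$) in $Z$ has the following properties.*

(1) *$\emptyset\ne M(t)\subseteq\{z^\beta(t)\mid\beta\in\mathcal B\}$ for every $t\in T$.*

(2) *$M$ is lower semicontinuous, i.e., if $z\in M(t)$ and $t_i\to t$ in $T$, then $\operatorname{dist}(z,M(t_i))\to0$.*

(3) *The sets*
$$
G_\beta=\{t\in T\mid z^\beta(t)\in M(t)\},\qquad E_{\beta\gamma}=\{t\in T\mid z^\beta(t)=z^\gamma(t)\}
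$$
*are finite Boolean combinations of closed sets. They are subanalytic if the data are real analytic.*

PROOF. The point $\bar z$ is a Karush-Kuhn-Tucker (KKT) point of each program $\mathrm{NLP}_\beta(\bar t)$, and it satisfies LICQ and the strong second order condition. We apply the theorem of Robinson and Kojima (cf. Scheel and Scholtes 2000, Theorem 9). For suitable $Z$ and $T$, the program $\mathrm{NLP}_\beta(t)$ has a unique KKT point $z^\beta(t)$ in $Z$. This point is a strict local minimizer, and it depends continuously on $t$ together with its multipliers.

We take $Z$ and $T$ so small that inactive constraints remain inactive and the gradients occurring in LICQ remain independent. We may also assume that $\Gamma_{ki}>0$ whenever $\bar\Gamma_{ki}>0$, both at the points $z^\beta(t)$ and at all weakly stationary points in $Z$. A row with $|A_k|\ge2$ which is not undecided contains such an entry. Hence every $z^\beta(t)$ is feasible for MPCC($t$). Moreover, every feasible point of MPCC($t$) in $Z$ lies in some $\mathcal F_\gamma(t)$.

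Let $z\in M(t)\cap\mathcal F_\gamma(t)$. An active entry outside $I(\gamma)$ either has a positive multiplier or shares its row with another active entry. Since $z$ is strongly stationary, the multiplier is nonnegative in both cases. Thus $z$ is a KKT point of $\mathrm{NLP}_\gamma(t)$, and $z=z^\gamma(t)$. Conversely, suppose $z^\beta(t)=z^\gamma(t)$ for all $\gamma$ with $z^\beta(t)\in\mathcal F_\gamma(t)$. Then $z^\beta(t)$ is a strict local minimizer on the union of the closed sets $\mathcal F_\gamma(t)$, and hence of MPCC($t$). This proves the inclusion in (1), the strictness of all local minimizers in $Z$, and the formula

$$
G_\beta=\bigcap_{\gamma}\big(E_{\beta\gamma}\cup(T\setminus V_{\beta\gamma})\big),\qquad V_{\beta\gamma}=\{t\in T\mid z^\beta(t)\in\mathcal F_\gamma(t)\}.
$$

The sets $E_{\beta\gamma}$ and $V_{\beta\gamma}$ are closed. For analytic data the KKT conditions exhibit them as projections of compact semianalytic sets. Since Boolean operations preserve subanalyticity (cf. Bierstone and Milman 1988), statement (3) follows.

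To prove (2), write $z=z^\beta(t)$. Choose a closed ball in $Z$ about $z$ in which $z$ is the unique minimizer of MPCC($t$). For large $i$ this ball contains the feasible point $z^\beta(t_i)$, so $f(\cdot,t_i)$ has a minimizer $z_i$ among the feasible points of the ball. Every cluster point of $(z_i)$ is feasible for MPCC($t$) and has value at most $f(z,t)$. Hence $z_i\to z$, and $z_i\in M(t_i)$ for large $i$. Finally, $\bar z\in M(\bar t)$, so (2) shows that $M(t)\neq\emptyset$ once $T$ has been reduced. □

We call the functions $z^\beta$ *branches*. The lemma shows that $\nu$ does not depend on the choice of a sufficiently small $Z$, and that

$$\nu\le N. \tag{1}$$

**2.2. One parameter.** On a line, one function can serve as the local minimizer while a second one moves to its successor. Some care is needed because such exchanges may accumulate.

THEOREM 2. *If* (A) *holds and $s=1$, then $\nu\le2$.*

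PROOF. By Lemma 1(3), the boundaries of the sets $G_\beta$ are nowhere dense. Their complement $R$ in $T$ is therefore dense. A branch which lies in $M$ at a point of $R$ does so in a neighbourhood of that point.

Call a continuous function $y$ on $J=[a,b]\subseteq T$ *$\varepsilon$-good* if $\operatorname{dist}(y(t),M(t))<\varepsilon$ on $J$, $y(a)\in M(a)$, and $y(b)\in M(b)$. We claim that such a function can be replaced by two continuous functions $y^1,y^2$ which agree with $y$ at $a$ and $b$, stay within $2\varepsilon$ of $y$, and admit a subdivision of $J$ into finitely many closed intervals of two kinds:

- *finished* intervals, on which $y^1,y^2$ carry $M$;
- *unfinished* intervals, on which $y^1=y^2$ is $\varepsilon/2$-good.

For each $t\in J$, take a branch through a point of $M(t)$ nearest to $y(t)$. Near $t$, its distance from $y$ is less than $\varepsilon$ and, by Lemma 1(2), its distance from $M$ is less than $\varepsilon/2$. Compactness yields points $a=\tau_0<\dots<\tau_q=b$, the inner ones in $R$, and branches $w_i$ with these two properties on $[\tau_{i-1},\tau_i]$. We may arrange that $w_1(a)=y(a)$ and $w_q(b)=y(b)$.

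Near an inner point $\tau_i$ there are branches $u$ and $v$ which lie in $M$ and satisfy $\|u-w_i\|<\varepsilon/2$ and $\|v-w_{i+1}\|<\varepsilon/2$. Divide a short interval about $\tau_i$ into four parts, and use convex combinations as follows. On the first part both functions pass from $w_i$ to $u$. On the second, $y^1=u$ while $y^2$ passes from $u$ to $v$. On the third, $y^2=v$ while $y^1$ passes from $u$ to $v$. On the fourth, both pass from $v$ to $w_{i+1}$. On the rest of $[\tau_{i-1},\tau_i]$ put $y^1=y^2=w_i$. The second and third parts are finished, and the intervals that remain are unfinished. This proves the claim.

Now start with any continuous function on $T$ whose end values lie in $M$. It is $\varepsilon$-good for some $\varepsilon$. Apply the claim repeatedly to all unfinished intervals. The changes are bounded by a geometric sequence, so the two functions converge uniformly. On a finished interval they are never changed again. At a point which stays in unfinished intervals, both limits have distance zero from the finite set $M(t)$. □

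**2.3. Analytic data.** We use the triangulation theorem in the following form. Given finitely many subanalytic subsets of a closed ball, there is a homeomorphism of the ball with a finite simplicial complex under which each of the sets is a union of open simplices (cf. Hardt 1976). The covering argument below is a multiplicative variant of the shifted covers used in dimension theory (cf. Ostrand 1965).

THEOREM 3. *If* (A) *holds and the data are real analytic, then $\nu\le\min\{s,N\}$.*

PROOF. In view of (1), it suffices to construct $s$ functions. Triangulate $T$ compatibly with $\{\bar t\}$ and with all sets $G_\beta$ and $E_{\beta\gamma}$. Then $\bar t$ is a vertex, and its open star $U$ is a neighbourhood of $\bar t$. Label the vertices adjacent to $\bar t$ by $1,\dots,q$, and let $b_v(t)$ be the barycentric coordinate of $t$ at $v$. For $t\in U$, at most $s$ of the numbers $b_1(t),\dots,b_q(t)$ are positive.

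Consider the ordered tuples $\pi$ of distinct vertices which span a simplex together with $\bar t$. Let $S_\pi$ be the corresponding open simplex, with $S_\emptyset=\{\bar t\}$, and let $\pi'$ be $\pi$ without its last element. We choose indices $\beta(\pi)$ recursively so that

$$
S_\pi\subseteq G_{\beta(\pi)},\qquad z^{\beta(\pi)}=z^{\beta(\pi')}\ \text{ on }S_{\pi'} . \tag{2}
$$

The index $\beta(\emptyset)$ is arbitrary. Given $\beta(\pi')$, take $t\in S_{\pi'}$ and $t_i\in S_\pi$ with $t_i\to t$. By Lemma 1 there are points of $M(t_i)$ which converge to $z^{\beta(\pi')}(t)$. Along a subsequence they lie on a single branch $z^\beta$. Then $S_\pi$ meets $G_\beta$ and $S_{\pi'}$ meets $E_{\beta\beta(\pi')}$. Since the triangulation is compatible with these sets, (2) holds with $\beta(\pi)=\beta$. By continuity, the equation in (2) extends to the closure of $S_{\pi'}$. It therefore holds with any initial segment of $\pi$ in place of $\pi'$.

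Put $B=qs$. For $j=1,\dots,s$ define weighted coordinates
$$b^j_v(t)=2^{vB^j}b_v(t),\qquad v=1,\dots,q .$$
Let $T_j$ be the set of all $t\in U$ such that, for any two distinct vertices $u$ and $v$, one of the numbers $b^j_u(t)$, $b^j_v(t)$ is at least twice the other. This set is closed in $U$. For $t\in T_j$, list the vertices with $b_v(t)>0$ in decreasing order of $b^j_v(t)$. Call the list $\pi_j(t)$ and put
$$\zeta^j(t)=z^{\beta(\pi_j(t))}(t)\in M(t).$$
If $t_i\to t$ in $T_j$ and $\pi_j(t_i)$ is constant, then $\pi_j(t)$ is an initial segment of $\pi_j(t_i)$. Hence $\zeta^j(t_i)\to\zeta^j(t)$. As there are only finitely many tuples, $\zeta^j$ is continuous on $T_j$. Tietze's theorem extends it to $U$.

It remains to show that the sets $T_j$ cover $U$. Suppose $t$ lies in none of them. Then for each $j$ there are vertices $u_j\ne v_j$ with positive coordinates such that
$$
\big|\log_2b_{u_j}(t)-\log_2b_{v_j}(t)+(u_j-v_j)B^j\big|<1 .
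$$
These are $s$ edges on at most $s$ vertices, so they contain a cycle, possibly of length two. When we sum along the cycle, the logarithms cancel. We obtain $|\sum_{j\in J}n_jB^j|<s$, where $|J|\ge2$ and $1\le|n_j|\le q$. However, if $k=\max J$, then the absolute value of this sum is at least
$$B^k-(s-1)qB^{k-1}=qB^{k-1}\ge s .$$
This contradiction completes the proof. □

**3. Lower bounds for quadratic data.** We use the lemma of Knaster, Kuratowski, and Mazurkiewicz (1929) in the following form, which we call the KKM lemma. Suppose closed sets $C_1,\dots,C_r$ cover the simplex $\{\theta\in\mathbb R^r_+\mid\sum_i\theta_i=1\}$ and $\theta_i>0$ on $C_i$. Then the sets have a common point.

**3.1. A single row.** Consider the constraint $\min_ix_i=0$ in $\mathbb R^l$. The multiplier vector is the gradient $\gamma$ of the objective, and weak stationarity means that $x_i\gamma_i=0$ for all $i$. We call a weakly stationary point *M-stationary* if $\gamma\ge0$ or $\gamma$ has at most one nonzero entry (cf. Outrata 1999 for $l=2$). We call it *critical* if it is M-stationary, or if $l=2$ and $\gamma\le0$.

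Local minimizers are M-stationary, and for $l=2$ the critical points are exactly the C-stationary points. Both notions are closed conditions on $(x,\gamma)$ and are unaffected by positive scaling of $\gamma$. For several rows in separate variables, we impose them row by row.

Let $e$ be the vector of ones, $e_i$ the $i$th unit vector, and $P=I-ee^\top/l$. Our building block is

$$
\psi(x;\sigma,p)=\tfrac12\|P(x+p)\|^2-\frac\sigma l\,e^\top x,\qquad \sigma\in\mathbb R,\ p\in\mathbb R^l .
$$

The matrix $P$ is positive definite on each hyperplane $x_i=0$.

LEMMA 4. *Consider the minimization of $\psi(\cdot;\sigma,p)$ subject to $\min_ix_i=0$.*

(1) *If $\sigma=0$ and $p=0$, then the origin is the only weakly stationary point.*

(2) *If $\sigma>0$, then the M-stationary points are the points $x^i$ given by*
$$x^i_i=0,\qquad x^i_j=\sigma+p_i-p_j\quad(j\ne i),$$
*for those $i$ which satisfy $p_i\ge\max_jp_j-\sigma$. The gradient at $x^i$ is $-\sigma e_i$. In particular, these points are distinct.*

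(3) *If $\sigma>0$ and $l=2$, then the only other possible critical point is the origin. It is critical if and only if $|p_1-p_2|\le\sigma$.*

PROOF. In the first case weak stationarity gives $x^\top Px=0$. Thus $x$ is a multiple of $e$, and feasibility gives $x=0$.

Let $\sigma>0$. The entries of $\gamma=P(x+p)-\sigma e/l$ sum to $-\sigma$. M-stationarity therefore means that $\gamma=-\sigma e_i$ and $x_i=0$ for some $i$. The first equation says that $x+p+\sigma e_i$ is a multiple of $e$, which gives $x=x^i$. The stated inequality expresses the feasibility of $x^i$.

If $l=2$ and both entries of $\gamma$ are negative, then $x=0$. At the origin we have $2\gamma=(p_1-p_2-\sigma,\;p_2-p_1-\sigma)$, which proves (3). □

LEMMA 5. *Let $\sigma>0$, $2\le r\le l$, and $\Delta_r=\operatorname{conv}\{e_1,\dots,e_r\}$. Let $H$ be a multifunction on $\Delta_r$ with compact graph, such that each $H(\theta)$ is a nonempty set of critical points of $\psi(\cdot;\sigma,2l\sigma\theta)$. Then $H(\theta)$ has at least $r$ elements for some $\theta$.*

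PROOF. Let $l\ge3$. The closed sets $C_i=\{\theta\mid x^i\in H(\theta)\}$ cover $\Delta_r$. On $C_i$ we have $2l\theta_i\ge2l\max_j\theta_j-1\ge1$. Hence $C_i$ is empty for $i>r$, and the KKM lemma applies to $C_1,\dots,C_r$.

Let $l=r=2$, and suppose $H$ is single valued. Then $H$ is a continuous function of $u=(p_1-p_2)/\sigma\in[-4,4]$. On $(-1,1)$ the three critical points $x^1$, $x^2$, and $0$ are distinct, so $H$ follows one of them throughout. For $u<-1$ only $x^2$ is critical. Thus $H=(2\sigma,0)$ at $u=-1$, where $x^1=0$. It follows that $H=x^2$ on $(-1,1)$. The same argument at $u=1$ gives $H=x^1$ on $(-1,1)$, a contradiction. □

EXAMPLE 6. Let $s=1$, $\sigma(t)=\exp(-1/t^2)$, and $\theta(t)=\sin^2(1/t)e_1+\cos^2(1/t)e_2$. The objective $\psi(x;\sigma(t),2l\sigma(t)\theta(t))$ extends to a $C^\infty$ function at $t=0$, and (A) holds at the origin. Arbitrarily close to $t=0$ there are intervals which $\theta$ maps homeomorphically onto $\Delta_2$. On such an interval, a continuous selection of local minimizers, divided by $\sigma(t)$, would contradict Lemma 5. Hence $\nu=2$. Further rows with objective $\psi(\cdot;0,0)$ may be added, so Theorem 2 is sharp for all $m\ge1$ and all $l_1,\dots,l_m\ge2$.

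**3.2. Coupled rows.** We now attach a parameter $t_\beta$ to each index vector $\beta$ in a given set. The first row chooses an index $i_1$ which has a substantial share of the total weight. Auxiliary variables then delete the weights of all $\beta$ with $\beta_1\ne i_1$, and the second row chooses on the basis of the remaining weights. This order is imposed by rapidly decreasing coefficients in the objective, a device known from the complexity theory of local search (cf. Krentel 1990 and Fearnley et al. 2024).

THEOREM 7. *Let $s,m\ge1$ and $l_1,\dots,l_m\ge2$, and put $r=\min\{s,N\}$. There is a program which satisfies* (A) *at $(\bar z,\bar t)=(0,0)$, has undecided rows of sizes $l_1,\dots,l_m$, and has $\nu=r$. Its constraint functions are linear and independent of $t$. Its objective is convex and quadratic in $z$, with a constant Hessian and a linear term that depends linearly on $t$.*

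*Moreover, there is a $\delta>0$ such that fewer than $r$ continuous functions cannot carry the multifunction $t\mapsto\{z\mid\operatorname{dist}(z,M(t))\le\delta\|t\|\}$ on any neighbourhood of the origin.*

PROOF. Choose a set $\mathcal L$ of $r$ vectors in $\prod_k\{1,\dots,l_k\}$. We use parameters $t_\beta$, $\beta\in\mathcal L$. Any remaining parameters do not enter the data and are set to zero. The variables are $x_k\in\mathbb R^{l_k}$ and $y_k\in\mathbb R^{\mathcal L}$ for $k=1,\dots,m$, and the constraints are
$$\min_ix_{ki}=0,\qquad y_k\ge0 .$$
With $y_0=t$, define the following linear functions of $(z,t)$:
$$
\sigma=\sum_\beta t_\beta,\qquad p_{ki}=2N\sum_{\beta:\,\beta_k=i}y_{k-1,\beta},\qquad \chi_k=-\nabla_x\psi(x_k;\sigma,p_k).
$$
The objective is $f^\varepsilon=\sum_{j=1}^{2m}\varepsilon^jf_j$, where $\varepsilon>0$ will be fixed below and
$$
f_{2k-1}=\psi(x_k;\sigma,p_k),\qquad f_{2k}=\tfrac12\sum_\beta\big(y_{k\beta}-y_{k-1,\beta}+\sigma-\chi_{k\beta_k}\big)^2 .
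$$
This function is convex in $z$ and homogeneous of degree two in $(z,t)$. For $t=0$ it is a sum of squares. If it then vanishes at a point with $x_{k\beta_k}=0$ for all $k$, where $\beta\in\mathcal B$ is arbitrary, we obtain successively $x_1=0$, $y_1=0$, $x_2=0$, and so on. Hence (A) holds, and all multipliers are zero.

We first let $\varepsilon$ tend to zero. Order the blocks of variables as $x_1,y_1,x_2,\dots,y_m$. The function $f_j$ depends only on $t$ and the first $j$ blocks. On bounded sets, the gradients of $\varepsilon^{-j}f^\varepsilon$ and $f_j$ with respect to the $j$th block therefore differ by $O(\varepsilon)$. Consequently, if local minimizers and their parameters converge to $(z,t)$ as $\varepsilon\to0$, then for all $k$ and $\beta$

$$
x_k\text{ is M-stationary for }\psi(\cdot;\sigma,p_k),\qquad y_{k\beta}=\max\{0,\;y_{k-1,\beta}-\sigma+\chi_{k\beta_k}\}. \tag{3}
$$

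For $t=0$, Lemma 4(1) and induction on $k$ show that (3) has only the solution $z=0$. It follows that the local minimizers for $t$ in the simplex $\Delta=\{t\ge0\mid\sigma=1\}$ are uniformly bounded as $\varepsilon\to0$. Otherwise, division of $(z,t)$ by $\|z\|$ would produce in the limit a solution of (3) with $t=0$ and $\|z\|=1$.

Let $t\in\Delta$, and let $z$ solve (3). By Lemma 4(2) there are indices $i_k$ with $\chi_k=e_{i_k}$. By induction, $0\le y_{k\beta}\le1$, and $y_{k\beta}$ equals $y_{k-1,\beta}$ if $\beta_k=i_k$ and zero otherwise. The numbers $a_k=2N\sum_\beta y_{k\beta}$ thus satisfy
$$a_k=p_{ki_k}\ge\max_ip_{ki}-1\ge a_{k-1}/l_k-1 .$$
Since $l_k\ge2$, this gives $a_k+2\ge(a_{k-1}+2)/l_k$. From $a_0=2N$ we conclude that $a_m\ge2/N$. Hence $\beta=(i_1,\dots,i_m)$ belongs to $\mathcal L$, and $t_\beta\ge1/N^2$.

By compactness we can now fix $\varepsilon$ so small that, for every $t\in\Delta$ and every local minimizer $z$, some $\beta\in\mathcal L$ satisfies
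$$
t_\beta\ge\frac1{2N^2},\qquad \max_k\|\chi_k(z,t)-e_{\beta_k}\|_\infty\le\frac18 .
$$
Choose $\delta>0$ so that a change of $z$ by at most $\delta$ changes each $\chi_{ki}$ by at most $1/8$.

Consider finitely many continuous functions $\zeta^j$ on $\Delta$ such that, for each $t$, one of them is within $\delta$ of a local minimizer. The closed sets
$$
C_\beta=\Big\{t\in\Delta\ \Big|\ t_\beta\ge\frac1{2N^2},\ \ \max_k\|\chi_k(\zeta^j(t),t)-e_{\beta_k}\|_\infty\le\frac14\ \text{ for some }j\Big\}
$$
cover $\Delta$. By the KKM lemma they have a common point. At this point, different vectors $\beta$ require different indices $j$, so there are at least $r$ functions.

By homogeneity the same holds on $\sigma\Delta$ with tolerance $\sigma\delta$, for every $\sigma>0$. As $\|t\|\le\sigma$ on $\sigma\Delta$, this proves the second assertion and the inequality $\nu\ge r$. Theorem 3 gives $\nu\le r$. □

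**4. Lower bounds for smooth data.** A single use of the KKM lemma in $\mathbb R^s$ cannot force more than $s+1$ functions. We obtain an exponential number by nesting.

Suppose a small region of the parameter space can be made to require $W$ functions near a critical point. Let such regions shrink and accumulate at every point of a segment. By continuity, at each point of the segment $W$ functions must then *coincide* at a critical point. If, in addition, the segment forces a jump between two critical points, then $2W$ functions are needed. The segment must have empty interior, which is why $s\geq 2$ is required. Critical points are split one at a time, so that functions waiting near one of them are of no help near another.

Let $s\ge2$. In this section $z=(x_1,\dots,x_m)$ with $x_k\in\mathbb R^{l_k}$, and the only constraints are $\min_ix_{ki}=0$. Put
$$
f^\circ(z)=\sum_{k=1}^m\psi(x_k;0,0),\qquad r_k=\min\{l_k,s\},\qquad W_d=r_1\cdots r_d,\qquad W_0=1 .
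$$
A *perturbation* is a $C^\infty$ function $\phi(z,t)$ with compact support which vanishes for $\|z\|\ge1$. It is *confined* to an open set $D\subseteq\mathbb R^s$ if it vanishes for all $t$ outside a compact subset of $D$. We write $\|\phi\|_j$ for the largest supremum norm of its partial derivatives of order at most $j$.

All objectives below are sums of $f^\circ$ and a perturbation. By Lemma 4(1), their critical points lie in the open unit ball. Limits of critical points are critical if the parameters converge and the gradients of the objectives converge uniformly.

We call $f$ *simple* at $t_0$ if every critical point $a$ of $f(\cdot,t_0)$ has the following property. Near $(a,t_0)$, and up to a function of $t$ alone,

$$
f(z,t)=\sum_{k=1}^m\psi\big(x_k;\sigma_k(t),p_k(t)\big), \tag{4}
$$

where $\sigma_k$ and $p_k$ are smooth functions, depending on $a$, such that for some $d\in\{0,\dots,m\}$

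$$
\begin{aligned}
&\sigma_k\equiv0,\quad p_k\equiv0 &&\text{for }k\le d,\\
&\sigma_k>0,\quad |p_{ki}-p_{kj}|\ne\sigma_k\ \text{ for all }i,j&&\text{for }k>d .
\end{aligned}\tag{5}
$$

We call $d=d(a)$ the *depth* of $a$. It is the number of rows in which the entries of the gradient sum to zero. By Lemma 4, a row with $k>d$ has finitely many critical points, which vary continuously with $t$ and stay distinct. In particular, the critical points of $f(\cdot,t_0)$ are isolated, and hence finite in number.

PROPOSITION 8. *Let $f$ be simple at $t_0$, let $D$ be an open ball about $t_0$, and let $\rho>0$ and $j\ge1$. There is a perturbation $\phi$, confined to $D$ and with $\|\phi\|_j\le\rho$, which has the following property. Whenever finitely many continuous functions carry the critical points of $f+\phi$ on $D$, there is a critical point $b$ of $f(\cdot,t_0)$ such that at least $W_{d(b)}$ of the functions take a value within distance $\rho$ of $b$.*

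PROOF. Put $c=2+\max_kl_k$. We use induction on the *weight* $\sum_bc^{d(b)}$, where the sum extends over the critical points of $f(\cdot,t_0)$. If all depths are zero, then $\phi=0$ will do, since one of the functions is critical at $t_0$. Otherwise, fix a critical point $a$ of depth $d\ge1$.

*Step 1: splitting the point $a$.* Surround each critical point $b$ by a product $U_b$ of open balls, one for each row. We take these sets so small that their closures are disjoint, lie in the open unit ball, and lie within distance $\rho$ of their centres. Reducing them if necessary, we find a ball $D'$ about $t_0$, with closure in $D$, such that the following statements hold for $t$ in this closure:

- the formulae (4) and (5) belonging to $b$ are valid on $U_b$;
- for $k>d(b)$, the $k$th summand in (4) has exactly one critical point in the $k$th factor of $U_b$;
- all critical points of $f(\cdot,t)$ lie in $\bigcup_bU_b$.

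Choose a simplex $\Sigma\subset D'$ of dimension $r_d-1$. It has empty interior because $r_d\le s$. Let $\theta:\mathbb R^s\to\mathbb R^{l_d}$ be an affine map which takes $\Sigma$ bijectively onto $\Delta_{r_d}$. Let $\xi(z)$ be a smooth function which equals one on $U_a$ and vanishes on the other sets $U_b$ and for $\|z\|\ge1$. Let $\eta(t)$ be a smooth function with compact support in $D'$ which equals one on an open neighbourhood $D''$ of $\Sigma$. Define

$$
\tilde f(z,t)=f(z,t)+\xi(z)\eta(t)\Big[\psi\big(x_d;\varepsilon,2l_d\varepsilon\theta(t)\big)-\psi(x_d;0,0)\Big].
$$

We fix $\varepsilon>0$ so small that $\|\tilde f-f\|_j\le\rho/2$ and that, for $t\in D'$, all critical points of $\tilde f(\cdot,t)$ still lie in $\bigcup_bU_b$. The latter is possible by compactness, because limits of critical points are critical.

On $U_a\times D''$, the function $\tilde f$ has the form (4) with $\sigma_d=\varepsilon$ and $p_d=2l_d\varepsilon\theta(t)$. The other rows are unchanged. The equations $2l_d|\theta_i(t)-\theta_{i'}(t)|=1$ fail at the vertices of $\Sigma$, so their solutions lie in finitely many hyperplanes. At every $t\in D''$ outside these hyperplanes, $\tilde f$ is simple. It has one critical point of depth $d(b)$ in each $U_b$ with $b\ne a$. By Lemma 4, it has at most $l_d+1<c$ critical points in $U_a$, all of depth $d-1$. Its weight at $t$ is therefore smaller than the weight of $f$ at $t_0$.

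*Step 2: accumulating perturbations at $\Sigma$.* Choose distinct points $t_1,t_2,\dots$ in $D''\setminus\Sigma$, outside the hyperplanes, such that $\operatorname{dist}(t_i,\Sigma)\to0$ and every point of $\Sigma$ is a cluster point. Surround them by pairwise disjoint open balls $D_i\subset D''\setminus\Sigma$ whose radii tend to zero. Apply the induction hypothesis to $\tilde f$, $t_i$, and $D_i$, with $\rho_i=2^{-i-1}\rho$ and order $j+i$. This gives perturbations $\phi_i$. Set
$$\phi=(\tilde f-f)+\sum_{i\ge1}\phi_i .$$
The series converges uniformly with all its derivatives. Hence $\phi$ is a perturbation, it is confined to $D$, and $\|\phi\|_j\le\rho$. For $t\in D_i$ we have $f+\phi=\tilde f+\phi_i$.

*Step 3: counting the functions.* Let finitely many continuous functions carry the critical points of $f+\phi$ on $D$. We may assume that, for each $b\ne a$, fewer than $W_{d(b)}$ of them take a value in $U_b$, since otherwise the assertion holds.

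Fix $t\in\Sigma$ and a subsequence $t_i\to t$. By the choice of $\phi_i$, there is a critical point $w_i$ of $\tilde f(\cdot,t_i)$ such that at least $W_{d(w_i)}$ of the functions come within $\rho_i$ of $w_i$ somewhere on $D_i$. Passing to a further subsequence, we may assume that these are always the same functions, that all $w_i$ lie in the same set $U_b$, and that $w_i\to w$.

The point $w$ is critical for $\tilde f(\cdot,t)$. It lies in the closure of $U_b$, and hence in $U_b$. Since the balls $D_i$ shrink to $t$ and $\rho_i\to0$, all the functions in question take the value $w$ at $t$. If $b\ne a$, there are at least $W_{d(b)}$ of them, which we have excluded. Thus $b=a$, and there are at least $W_{d-1}$ of them.

For $t\in\Sigma$, let $H(t)$ be the set of those critical points of $\tilde f(\cdot,t)$ in $U_a$ which are the value at $t$ of at least $W_{d-1}$ functions. We have just seen that $H(t)\neq\emptyset$. The graph of $H$ is compact, because the functions are continuous and finite in number and no critical point lies on the boundary of $U_a$. Lemma 5, applied to the $d$th rows of the points of $H$, yields a $t\in\Sigma$ at which $H(t)$ has at least $r_d$ elements. At this parameter, at least $r_dW_{d-1}=W_d$ functions have their values in $U_a$. □

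THEOREM 9. *Let $s\ge2$, $m\ge1$, and $l_1,\dots,l_m\ge2$. For every $\rho>0$ and $j\ge1$ there is a perturbation $\phi$ with $\|\phi\|_j\le\rho$, all of whose derivatives vanish at $t=0$, such that the program*
$$
\min\ f^\circ(z)+\phi(z,t)\qquad\text{s.t.}\quad\min\{x_{k1},\dots,x_{kl_k}\}=0,\quad k=1,\dots,m,
$$
*satisfies* (A) *at the origin and has the following properties.*

(1) *At least $\prod_k\min\{l_k,s\}$ continuous functions are needed to carry its critical points on any neighbourhood of $t=0$.*

(2) *If $s\ge\max_kl_k$, then $\nu=N$.*

(3) *If all $l_k=2$, then $\nu=2^m$, and fewer than $2^m$ continuous functions cannot even carry the C-stationary points near $t=0$. In this case the statement also holds with $\|z\|^2$ in place of $f^\circ$.*

PROOF. The function $f^\circ$ is simple at every parameter. Its only critical point is the origin, which has depth $m$. Choose pairwise disjoint open balls $D_i$ which shrink to $t=0$ and do not contain this point. Proposition 8 provides perturbations $\phi_i$, confined to $D_i$, with $\|\phi_i\|_{j+i}\le2^{-i}\rho$. Their sum $\phi$ is smooth, and its derivatives vanish at $t=0$. Hence (A) holds and all rows are undecided.

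Every neighbourhood of $t=0$ contains some $D_i$, on which $W_m$ functions are needed. This proves the first statement. Local minimizers are critical, so the second statement follows from the bound $\nu\le N$.

If all $l_k=2$, then the critical points are the C-stationary points. Moreover,
$$4f^\circ(z)+2\sum_kx_{k1}x_{k2}=\|z\|^2 .$$
The added products vanish on the feasible set. They change only multipliers of rows with a single active entry, and these multipliers have no sign restriction. Hence $f^\circ+\phi$ and $\|z\|^2+4\phi$ have the same local minimizers and the same C-stationary points. It remains to start with $\rho/4$ in place of $\rho$. □

Unlike Theorem 7, this theorem concerns exact solutions. If a fixed positive error is tolerated, then $s+1$ continuous functions always suffice under (A). Indeed, Lemma 1(2) covers $T$ by open sets on each of which one branch is within the tolerance of $M$. Such a cover has a finite closed refinement consisting of $s+1$ families of pairwise disjoint sets (cf. Ostrand 1965), and each family gives one function by Tietze's theorem.

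The obstruction reappears, however, once a Lipschitz constant is prescribed on a fixed parameter set. It then affects approximate solutions and polynomial data as well.

COROLLARY 10. *Let $s=2$ and $l_1=\dots=l_m=2$. For all $\Lambda,\rho>0$ there exist $\delta>0$ and a polynomial $\phi(z,t)$, of $C^2$-norm at most $\rho$ on $\{\|z\|\le1,\ \|t\|\le1\}$, with the following property. Given fewer than $2^m$ functions with Lipschitz constant $\Lambda$ on the closed unit disc, there is a parameter $t$ at which each of them has distance at least $\delta$ from every C-stationary point of $\|z\|^2+\phi(z,t)$ in the closed unit ball.*

PROOF. Take the perturbation of Theorem 9(3) with $C^2$-norm at most $\rho/2$. Approximate it in the $C^2$-norm, on the product of the two balls, by polynomials $\phi_i$. If the assertion fails, then for all large $i$ there are $2^m-1$ functions with Lipschitz constant $\Lambda$ which violate it for $\phi_i$ and $\delta=1/i$. We may project their values onto the unit ball. By the Arzelà-Ascoli theorem, a subsequence of these families converges uniformly. Since limits of C-stationary points are C-stationary, the limit functions contradict Theorem 9(3). □

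For small $\rho$, the objective in the corollary is strongly convex on the unit ball. Its minimizers on the $2^m$ pieces of the feasible set in this ball then have Lipschitz constant at most one, and they carry the local minimizers. Thus $2^m$ functions can be chosen with a uniform Lipschitz constant, while $2^m-1$ functions cannot.

**5. Conclusion.** At a local minimizer satisfying (A), the decomposition behind the stability theorem of Scheel and Scholtes supplies $N$ continuous functions, one of which is a local minimizer at each nearby parameter. For standard complementarity constraints and smooth data this number cannot be lowered in general once there are two parameters. It can be lowered to two for a single parameter, and to $\min\{s,N\}$ for analytic data. Both of these bounds are sharp for vertical constraints as well.

Two questions remain open. For smooth vertical constraints with $2\le s<\max_kl_k$, we have only shown that the worst case lies between $\prod_k\min\{l_k,s\}$ and $N$. Also, the functions constructed in Theorems 2 and 3 are only shown to be continuous, and we do not know whether they can always be chosen locally Lipschitz for a fixed program.
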